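# Clustering of subsample means at the sharp separation threshold under a variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract**
A collection of $m$ independent strata with $n$ observations each is to be partitioned according to the strata-means. The distributions are unknown and may all differ, but a bound $\sigma^2$ on their variances is given. Data-driven weights are constructed for a pairwise $L_1$ regularized empirical likelihood that incorporates this bound. Under an explicit finite-sample condition on the gap between distinct means, every global optimizer returns the true partition with a prescribed probability. The number $c$ of clusters and their sizes are arbitrary and unknown. When $m\to\infty$, $\log m=o(n^2)$ and $c\ge2$, the required gap is asymptotically minimax, including its constant, and it is found in closed form. The corresponding threshold is also obtained for the two-population problem.

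**Keywords** Clustering · Empirical likelihood · Exact recovery · Minimax separation · Pairwise L1 regularization

## 1 Introduction

Penalties on pairwise differences, used for clustering by Pan et al. (2013) among others, were combined with the empirical likelihood of Owen (1988) by Nong and Ng (2021). Their method groups $m$ strata of $n$ observations each, either (1) by their means or (2) by the differences between the means of two populations.

Their main theorem provides a local solution that classifies all strata correctly with probability tending to one. It assumes that the number $c$ of clusters is finite and that the gap $\Delta$ between distinct means stays away from zero. Its conditions on the tuning parameter also force every cluster to contain many more than $mu_n/\sqrt n$ strata, where $u_n$ bounds certain maxima of normalized Lagrange multipliers.

The present paper removes these three restrictions and determines how small the gap can be. Suppose that the variances are at most a known $\sigma^2$, that $m\to\infty$ with $\log m=o(n^2)$, and that $2\le c\le m$. In the one-population case, the critical gap is

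$$
\Delta^*=\sigma\max\Big\{2\sqrt{m^{2/n}-1},\ \phi(c^{1/n})\Big\},\qquad
\phi(u)=\begin{cases}4\sqrt{u-1},&1\le u\le2,\\ 2u,&u\ge2.\end{cases}\tag{1}
$$

Above $(1+\varepsilon)\Delta^*$, a pairwise $L_1$ regularized empirical likelihood with suitable weights is uniformly consistent, without being told $c$ or $\Delta$. Below $(1-\varepsilon)\Delta^*$, the worst-case success probability of every method tends to zero. Singleton clusters, heavy tails and exponentially many strata are all covered.

For least squares fusion, recovery conditions are given by Chiquet et al. (2017) and Sun et al. (2021). Stokell et al. (2021) and Behdin et al. (2026) reach the optimal order of separation, up to constant factors, under sub-Gaussian and Gaussian errors, respectively. Sharp constants are known for Gaussian mixtures; see Ndaoud (2022) for two components and Chen and Yang (2021) for equal cluster sizes. Dreveton et al. (2024) relate the clustering error in sub-exponential mixtures to the Chernoff information. For heavy-tailed mixtures, Diakonikolas et al. (2023) and Jana et al. (2024) control the proportion of misclassified points. To our knowledge, the sharp threshold for recovering a partition of subsample means under a variance bound alone has not been obtained before.

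The closest results under such a bound concern a single mean. Nishiyama (2020) finds the smallest Hellinger distance between distributions with given means and variances. The optimal error exponent for estimating one mean over moment classes, including the bounded variance class, is due to van Parys and Zwart (2026).

The one-sample exponent allows all $m$ means to be estimated within about $d=\sigma\sqrt{m^{2/n}-1}$. Joining estimates that are at most $2d$ apart is then correct if $\Delta>4d$. This sufficient gap exceeds (1) by a factor between $\sqrt2$ and $2$. To close the difference, large and small clusters are treated separately here. The second term of (1) is the price of deciding whether two isolated strata form one cluster or two.

Section 2 defines the estimator, and Sect. 3 constructs its weights. Section 4 states the recovery theorem, the matching lower bound, and a version for the ordinary empirical likelihood. Section 5 works out special cases, including one where constant weights fail, and Sect. 6 concludes. All proofs are in the appendices.

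## 2 Strata-mean clustering under a variance bound

The two scenarios are treated together, with $q\in\{1,2\}$ denoting the number of populations. There are $qm$ independent samples, one for each stratum and population. Each sample consists of independent and identically distributed observations with variance at most $\sigma^2$, where $\sigma>0$. The sample sizes lie between $n$ and $\bar n$. The parameter $\theta_i^0$ of stratum $i$ is its mean if $q=1$, and the difference $\mu_i^{(2)}-\mu_i^{(1)}$ of its two population means if $q=2$.

### 2.1 Regularized empirical likelihood

For a sample $x_1,\dots,x_N$ and $t\in\mathbb R$, define

$$
\ell(t)=-\max\sum_{k=1}^N\log(Np_k).\tag{2}
$$

The maximum is over all $p_k>0$ such that $\sum_kp_k\delta_{x_k}\le Q$ for some probability measure $Q$ with mean $t$ and variance at most $\sigma^2$. Unlike the ordinary empirical likelihood, (2) allows mass outside the sample, so it is finite for every $t$. Statistics of this type are known as $\mathrm{KL}_{\inf}$ in the bandit literature; see Honda and Takemura (2010) and Agrawal et al. (2021).

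If $q=1$, let $\ell_i$ be the function (2) of stratum $i$. If $q=2$, let

$$
\ell_i(t)=\min_u\big\{\ell_i^{(1)}(u)+\ell_i^{(2)}(u+t)\big\},
$$

where $\ell_i^{(1)}$ and $\ell_i^{(2)}$ belong to the two samples of the stratum. The estimator $\hat\theta$ is any global minimizer of

$$
F(\theta)=\sum_{i=1}^m\ell_i(\theta_i)+\lambda\sum_{i<j}w_{ij}|\theta_i-\theta_j|.\tag{3}
$$

A minimizer exists by Lemma 1. Strata with equal fitted values form a cluster.

### 2.2 Error level and separation radii

Let $m\ge2$ and fix an error level $0<\alpha\le1/2$. Put

$$
L_m=\log(m/\alpha),\qquad K=\lceil L_m\rceil+2,\qquad \tau=60\log K .
$$

For an integer $r\ge1$, define

$$
g_r(x)=\min\Big\{n\sum_{j=1}^r\log\Big(1+\frac{x_j^2}{4\sigma^2}\Big):\ x_1+\dots+x_r=x\Big\}.\tag{4}
$$

This function is even, and by Lemma 3 it is an increasing bijection of $[0,\infty)$. For $y\ge0$, let $R_r(y)\ge0$ solve $g_r(R_r(y))=2y$. Appendix A shows that

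$$
R_1(y)=2\sigma\sqrt{e^{2y/n}-1},\qquad R_2(y)=\sigma\phi(e^{y/n}),\tag{5}
$$

and that, for fixed $r$,

$$
R_r(y)\sim\sigma\sqrt{8ry/n}\quad\text{when } y/n\to0.\tag{6}
$$

## 3 Algorithm

The weights depend only on the data, $\sigma$ and $\alpha$. Large clusters are located and removed first. Pairwise comparisons are made only among the strata that remain.

**Step 1:** Set $U=\{1,\dots,m\}$ and $b=0$. No pair is linked.

**Step 2:** Let $\nu(t)=\#\{i\in U:\ell_i(t)\le\tau\}$. If $\max_t\nu(t)\le2K$, go to Step 4. Otherwise let $t$ be the smallest maximizer of $\nu$.

**Step 3:** Link all pairs in

$$
B=\Big\{i\in U:\ \min_{|u-t|\le R_q(\tau)}\ell_i(u)\le L_m+\tau\Big\}.
$$

Remove $B$ from $U$, increase $b$ by one, and return to Step 2.

**Step 4:** Link two strata $i,j\in U$ if

$$
D_{ij}:=\min_t\{\ell_i(t)+\ell_j(t)\}\le\log\frac{b+|U|}{\alpha}+\tau .
$$

**Step 5:** Set $w_{ij}=1$ for linked pairs and $w_{ij}=0$ otherwise, and minimize (3).

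Every set $B$ contains the strata counted in Step 2, so the loop terminates. The quantity $b+|U|$ stands in for the unknown number of clusters.

Choosing a dense ball and deleting an enlargement of it is a device of Charikar et al. (2001). Removing large clusters to expose small ones appears in Ailon et al. (2013). As in the adaptive Lasso of Zou (2006), the weights come from a preliminary analysis of the data. Here that analysis does the work of separating the clusters, and the penalty then fuses the estimates within them.

## 4 Consistency theory

**Convention 1** *The distinct values of $\theta_1^0,\dots,\theta_m^0$ are $\theta_{(1)}<\dots<\theta_{(c)}$. The true clusters are $C_s=\{i:\theta_i^0=\theta_{(s)}\}$, with sizes $m_s$. The number $\Delta>0$ is a lower bound on all gaps $\theta_{(s+1)}-\theta_{(s)}$, and it is arbitrary if $c=1$. Put $L_c=\log(c/\alpha)$.*

**Theorem 1** *In the model of Sect. 2, let $q\in\{1,2\}$, $m\ge2$, $n\ge4$ and $0<\alpha\le1/2$. Use the weights of Sect. 3 and any $\lambda>2\bar n/\sigma$. Suppose that*

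(C1) $\Delta>R_q(L_m+\tau)+2R_q(\tau)$,

(C2) $\Delta\ge R_{2q}(L_c+2\tau)$.

*Then, with probability at least $1-\alpha$, every global minimizer $\hat\theta$ of (3) has the following properties.*

(i) *It is constant on each $C_s$, and its value there minimizes $\sum_{i\in C_s}\ell_i$.*

(ii) *$\hat\theta_i<\hat\theta_j$ whenever $\theta_i^0<\theta_j^0$.*

(iii) *For all $s$ and all $i\in C_s$,*

$$
|\hat\theta_i-\theta_i^0|\le R_q\Big(37+\frac{2\log(2c/\alpha)}{m_s}\Big).
$$

Parts (i) and (ii) say that the true clusters and their order are recovered, and that $\hat\theta$ is an oracle estimator. There is no upper limit on $\lambda$. For $c=1$, the conditions are vacuous, so the probability of reporting more than one cluster is at most $\alpha$. This is the familywise error rate that Nong and Ng (2021) approximate by resampling.

The next theorem shows that (C1) and (C2) are asymptotically the best possible. Write $\mathcal P(c,\Delta)$ for the set of all models of Sect. 2 with at most $c$ clusters and all gaps at least $\Delta$.

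**Theorem 2** *Let $q\in\{1,2\}$ and $0<\varepsilon<1$ be fixed. Suppose that $m\to\infty$, $\log m=o(n^2)$ and $2\le c\le m$, where $c$ may vary with $m$. Put*

$$
\Delta^*=\max\{R_q(\log m),\ R_{2q}(\log c)\}.
$$

(i) *If $\Delta\ge(1+\varepsilon)\Delta^*$, then the estimator of Theorem 1 with $\alpha=1/\log m$ recovers the true partition with probability tending to one, uniformly over $\mathcal P(c,\Delta)$.*

(ii) *If $\Delta\le(1-\varepsilon)\Delta^*$ and all samples have size $n$, then*

$$
\sup_{\hat{\mathcal C}}\ \inf_{P\in\mathcal P(c,\Delta)}P\big(\hat{\mathcal C}\text{ is the true partition}\big)\to0 .
$$

*The supremum is over all clustering rules, including those that know $\sigma$, $c$ and $\Delta$.*

For $q=1$, formula (5) turns this threshold into (1).

The same weights can be inserted into the original criterion of Nong and Ng (2021). Let $q=1$, and let $x_{i1},\dots,x_{in_i}$ be the sample of stratum $i$. For $t$ strictly inside the range of this sample, the ordinary negative log empirical likelihood ratio is

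$$
\ell_i^\circ(t)=\sum_k\log\Big(1+\frac{\eta_i(t)(x_{ik}-t)}{n_i}\Big),\qquad
\sum_k\frac{x_{ik}-t}{n_i+\eta_i(t)(x_{ik}-t)}=0,
$$

where all denominators are positive. For a nonconstant sample, $\ell_i^\circ$ is infinite elsewhere. Let $\mathcal H$ be the event that every $\theta_i^0$ lies strictly inside the range of its sample. Convention 1 of Nong and Ng (2021) presupposes this event, since it involves $\eta_i(\theta_i^0)$.

**Theorem 3** *Let $q=1$, $m\ge2$, $n\ge4$ and $0<\alpha\le1/2$. Assume (C1), (C2), and that the distributions are absolutely continuous. Keep the weights of Sect. 3, and replace $\ell_i$ by $\ell_i^\circ$ in (3).*

(i) *Outside an event of probability at most $\alpha$, the following holds on $\mathcal H$. For every $\lambda\ge\max_i|\eta_i(\theta_i^0)|$, the minimizer $\hat\theta$ is unique, and $\hat\theta_i=\hat\theta_j$ if and only if $\theta_i^0=\theta_j^0$.*

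(ii) *Suppose that all samples have size $n$, and fix $x>0$. After the exceptional event is enlarged by one of probability $O(cn^{-1/3})$, the minimizer in (i) also satisfies $\max_i|\hat\theta_i-\theta_i^0|<x\sigma$. The implied constant depends only on $x$.*

These theorems concern the weights of Sect. 3 and the exact optimization problem. They make no assertion about general weights or about the exterior point approximation of Nong and Ng (2021).

## 5 Examples

**Example 1** (Fixed gap) Suppose that the variances are bounded, the gap is bounded away from zero, and $\log m=o(n)$. Choose $\alpha\to0$ and $\sigma\to\infty$ so slowly that $\sigma^2\log(m/\alpha)=o(n)$. By (6), all radii in Theorem 1 tend to zero. Exact recovery and uniform consistency follow for any number and sizes of clusters, and the value of the variance bound need not be known.

Some information on the scale is unavoidable in general. Point masses at distinct locations are arbitrarily close in total variation to finite-variance distributions with a common mean; compare Bahadur and Savage (1956).

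**Example 2** (Vanishing gap) If $m\to\infty$ and $\log m=o(n)$, then

$$
\Delta^*\sim\sigma\sqrt{\frac{8q\max\{\log m,\,2\log c\}}{n}} .
$$

To first order, recovering $\sqrt m$ clusters therefore needs no larger a gap than recovering two.

**Example 3** (Exponentially many strata) Let $q=1$, let all samples have size $n$, and fix $c\ge2$, $\Delta$ and $\sigma$. Suppose that $n\to\infty$ and $n^{-1}\log m\to\rho\in(0,\infty)$. Uniformly consistent clustering is possible if

$$
\rho<\tfrac12\log\{1+\Delta^2/(4\sigma^2)\},
$$

and it is impossible under the reverse strict inequality.

The last example shows why the weights had to be changed. The difficulty that constant weights have with small groups was noted for least squares by Stokell et al. (2021).

**Proposition 1** *Let $q=1$, $\theta_1^0=\theta_2^0=0$ and $\theta_3^0=\dots=\theta_m^0=\Delta>2$. Let each stratum have $n$ observations, with errors uniform on $\{-1,1\}$. Use $\ell_i^\circ$ and $w_{ij}\equiv1$ in (3). If $n\to\infty$ and $m/\sqrt n\to\infty$, then the probability that some $\lambda>0$ yields the true partition tends to zero.*

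## 6 Conclusion

Given a variance bound, pairwise $L_1$ regularized empirical likelihood with the weights of Sect. 3 recovers arbitrary partitions under the finite-sample conditions (C1) and (C2). For $m\to\infty$, $\log m=o(n^2)$ and $c\ge2$, no method succeeds uniformly with a gap that is smaller by a fixed proportion.

The numerical constants in $K$ and $\tau$ are conservative, and a practical calibration remains to be studied. The same is true of the efficient implementation of the nonconvex searches over $t$ in Sect. 3. Dependent strata are another natural extension.

## A Calculation of the dual form and of the radii

In both appendices, the data are rescaled so that $\sigma=1$.

Put $v_k(t)=(1,x_k-t)^T$. The constraint in (2) is equivalent to

$$
\sum_kp_kv_k(t)v_k(t)^T\preceq I_2 .
$$

Necessity holds because the corresponding moment matrix of $Q$ is $\mathrm{diag}(1,\mathrm{Var}\,Q)$. For sufficiency, write the difference of the two sides as $\begin{pmatrix}p_0&u\\u&w\end{pmatrix}\succeq0$. If $p_0>0$, add the mass $p_0$ at $t+u/p_0$ and use $u^2/p_0\le w$. If $p_0=0$, then $u=0$ and nothing has to be added.

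Small values of $p_k$ satisfy the matrix constraint strictly, so strong duality holds. For a multiplier $Z\succeq0$, the Lagrangian is maximized at $p_k=1/(v_k^TZv_k)$, with value

$$
\sum_k\log\frac{N}{v_k^TZv_k}-N+\operatorname{tr}Z .
$$

Along each ray of multipliers, this is smallest when $\operatorname{tr}Z=N$. Therefore

$$
\ell(t)=\max_{S\succeq0,\ \operatorname{tr}S=1}\ \sum_{k=1}^N\log\{v_k(t)^TSv_k(t)\}.\tag{7}
$$

For $x\ge0$, the minimum in (4) is attained with all $x_j\in[0,x]$. Indeed, one may take absolute values and then scale the vector down until its sum is $x$. Hence $g_r(x)\sim nx^2/(4r)$ as $x\to0$, which gives (6).

The formula for $R_1$ is immediate. For $R_2$, use $(1+a^2)(1+b^2)=(a+b)^2+(1-ab)^2$ with $a+b=x/2$ and $0\le ab\le x^2/16$. This gives

$$
e^{g_2(x)/n}=\begin{cases}(1+x^2/16)^2,&0\le x\le4,\\ x^2/4,&x\ge4,\end{cases}
$$

and (5) follows.

## B Proofs of main theorems

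### B.1 Notation

The lemmas used below are proved in Sect. B.5. Put

$$
z_i=\ell_i(\theta_i^0),\qquad \bar z_s=m_s^{-1}\sum_{i\in C_s}z_i .
$$

The $z_i$ are independent. Call stratum $i$ *noisy* if $z_i>\tau$.

Each $z_i$ is at most a sum of $q\le2$ independent variables covered by Lemma 2. Thus

$$
Ee^{(1-\delta)z_i}\le(5/\delta)^8,\qquad0<\delta<1.\tag{8}
$$

By Jensen's inequality, (8) also holds for $\bar z_s$.

Let $Z$ be any of $z_i$, $z_i+z_j$ with $i\ne j$, or $\bar z_s+\bar z_{s'}$ with $s\ne s'$. Since $K\ge4$, we have $Ee^{(1-1/K)Z}\le(5K)^{16}\le K^{35}$. For $0\le x\le K$ and $y\ge0$, Markov's inequality gives

$$
P(Z\ge x+\tau+y)\le K^{35}e^{1-x-3(\tau+y)/4}\le K^{-9}e^{-x-3y/4}.\tag{9}
$$

Let $\mathcal E$ be the event on which the following four statements hold.

(E1) $z_i\le L_m+\tau$ for all $i$.

(E2) Each $C_s$ contains at most $\max\{K,m_s/4\}$ noisy strata.

(E3) $z_i+z_j<L_c+\tau+2\log\max\{1,|s-s'|\}$ for all distinct $i\in C_s$ and $j\in C_{s'}$ with $m_s,m_{s'}\le3K$.

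(E4) $\bar z_s+\bar z_{s'}<L_c+\tau+2\log(s'-s)$ for all $s<s'$.

### B.2 Proof of Theorem 1

*Probability of $\mathcal E$.* By (9), (E1) fails with probability at most $K^{-9}\alpha$.

Each stratum is noisy with probability at most $K^{-9}$. Let $j$ be the smallest integer exceeding $\max\{K,m_s/4\}$. The probability that $C_s$ contains at least $j$ noisy strata is at most

$$
\binom{m_s}{j}K^{-9j}\le(4eK^{-9})^j\le e^{-K}\le e^{-2}\alpha/m .
$$

So (E2) fails with probability at most $e^{-2}\alpha$.

For each $k\ge0$, there are at most $c$ pairs $(s,s')$ with $s'-s=k$. Moreover, $\sum_{k\ge1}k^{-3/2}<3$. By (9), (E3) and (E4) fail with probabilities at most $36K^{-7}\alpha$ and $3K^{-9}\alpha$. Altogether, $P(\mathcal E)\ge1-\alpha/2$. We now work on $\mathcal E$.

*Every set $B$ is a true cluster.* By Lemma 1, for all $i$, $t$ and $y$,

$$
\ell_i(t)\le y\ \text{ and }\ z_i\le y\quad\Longrightarrow\quad|t-\theta_i^0|\le R_q(y).\tag{10}
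$$

Suppose inductively that $U$ is a union of true clusters, and let $m^*$ be the largest of their sizes. Let $t$ be chosen in Step 2, so that $\nu(t)>2K$.

By (E1), (10) and (C1), every stratum counted by $\nu(t)$ satisfies $|t-\theta_i^0|<\Delta$. These strata therefore come from at most two clusters. By (E2), at most $2\max\{K,m^*/4\}$ of them are noisy.

If $m^*\le4K$, this bound equals $2K<\nu(t)$. If $m^*>4K$, the bound equals $m^*/2$, while evaluating $\nu$ at the parameter of a largest cluster gives $\nu(t)\ge3m^*/4$. In either case, some counted stratum is not noisy. Let $C_s\subset U$ be its cluster. Then (10) gives $|t-\theta_{(s)}|\le R_q(\tau)$.

Taking $u=\theta_{(s)}$ in Step 3 and using (E1) shows that $C_s\subset B$. Conversely, if $i\in B$, then (E1) and (10) give

$$
|\theta_i^0-\theta_{(s)}|\le R_q(L_m+\tau)+2R_q(\tau)<\Delta .
$$

Hence $B=C_s$, and the induction continues.

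*Step 4 links the correct pairs.* When the loop stops, each remaining cluster satisfies

$$
m_s-\max\{K,m_s/4\}\le\nu(\theta_{(s)})\le2K,
$$

and so $m_s\le3K$. It follows that $c\le b+|U|\le3Kc$. The threshold of Step 4 therefore lies in $[L_c+\tau,\,L_c+2\tau]$.

If $i,j\in U$ belong to the same cluster, then $D_{ij}\le z_i+z_j<L_c+\tau$ by (E3), and they are linked.

For any $s<s'$, put $k=s'-s$. Condition (C2), Lemma 3 and $n\ge4$ imply

$$
g_{2q}(\theta_{(s')}-\theta_{(s)})\ge g_{2q}(k\Delta)\ge2L_c+4\tau+4\log k.\tag{11}
$$

Definition (4) gives $g_q(x)+g_q(y)\ge g_{2q}(x+y)$. For remaining strata $i\in C_s$ and $j\in C_{s'}$, Lemma 1, (11) and (E3) then yield

$$
D_{ij}\ge g_{2q}(\theta_{(s')}-\theta_{(s)})-z_i-z_j>L_c+3\tau .
$$

Such a pair is not linked. We have shown that, on $\mathcal E$,

$$
w_{ij}=\mathbf 1\{\theta_i^0=\theta_j^0\}\quad\text{for all } i<j.\tag{12}
$$

*Proof of (i).* By (12), $F$ is a sum of separate criteria, one for each cluster. Fix $i\in C_s$, and replace every $\theta_j$ with $j\in C_s$ by $\theta_i$. By Lemma 1, the loss increases by at most $2\bar n\sum_{j\in C_s}|\theta_j-\theta_i|$. The penalty decreases by at least $\lambda$ times the same sum. Since $\lambda>2\bar n$, every minimizer is constant on $C_s$. Its value $t_s$ must then minimize $\sum_{i\in C_s}\ell_i$.

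*Proof of (ii).* By (i), $\sum_{i\in C_s}\ell_i(t_s)\le m_s\bar z_s$. Summing the inequality of Lemma 1 over $C_s$ gives

$$
g_q(t_s-\theta_{(s)})\le2\bar z_s.\tag{13}
$$

Suppose that $s<s'$ and $t_s\ge t_{s'}$. Then $|t_s-\theta_{(s)}|+|t_{s'}-\theta_{(s')}|\ge\theta_{(s')}-\theta_{(s)}$. By (13),

$$
g_{2q}(\theta_{(s')}-\theta_{(s)})\le2(\bar z_s+\bar z_{s'}),
$$

which contradicts (11) and (E4).

*Proof of (iii).* Apply (8) with $\delta=1/2$, and note that $10^8<e^{37/2}$. Independence and Markov's inequality give

$$
P\{m_s\bar z_s>37m_s+2\log(2c/\alpha)\}\le\alpha/(2c).
$$

Outside a further event of probability at most $\alpha/2$, (iii) now follows from (13). □

### B.3 Proof of Theorem 2

The assumptions imply $n\to\infty$ and $\log\log m=o(\min\{n,\log m\})$.

*Proof of (i).* With $\alpha=1/\log m$, both $\log(1/\alpha)$ and $\tau$ are $O(\log\log m)$. By Lemma 3,

$$
R_q(L_m+\tau)\le(1+o(1))R_q(\log m),\qquad R_q(\tau)=o(R_q(\log m)).
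$$

Put $y_0=\max\{\log c,\frac14\log m\}$. The same lemma gives

$$
R_{2q}(L_c+2\tau)\le(1+o(1))R_{2q}(y_0)\le(1+o(1))\Delta^* .
$$

Thus, for large $m$, (C1) and (C2) hold for every model in $\mathcal P(c,\Delta)$, and Theorem 1 applies.

*Proof of (ii).* The class grows as $\Delta$ decreases, so we may take $\Delta=(1-\varepsilon)\Delta^*$. We construct priors on $\mathcal P(c,\Delta)$ under which every rule fails with probability tending to one.

Take the numbers $x_j$ and the distributions $P_j^\pm$ of Lemma 4, with $x=\Delta$ and with $r$ specified below. Let $\pi$ be the Bayes error in that lemma. For a uniform random sign $\zeta$, let $Y_1,\dots,Y_r$ be conditionally independent samples of size $n$ from $P_1^\zeta,\dots,P_r^\zeta$.

Any $q$ of these samples, say the first $q$, can be turned into a stratum with parameter

$$
a+\gamma\zeta(x_1+\dots+x_q)/2,
$$

where $a\in\mathbb R$ and $\gamma\in\{-1,1\}$ are prescribed. If $q=1$, observe $a+\gamma Y_1$. If $q=2$, observe $-\gamma Y_1$ in population 1 and $a+\gamma Y_2$ in population 2. These known transformations do not change the Bayes error for $\zeta$.

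*Case 1: $\Delta^*=R_q(\log m)$.* Take $r=q$. Give stratum 1 a fixed distribution with parameter $-\Delta/2$. Build strata $2,\dots,m$ from independent copies of the experiment, with parameters $\zeta_i\Delta/2$. Every resulting model belongs to $\mathcal P(2,\Delta)$, and its partition determines all the signs. The posterior distribution of the signs is a product, so no rule has average success probability above $(1-\pi)^{m-1}$. By Lemma 4, $m\pi\to\infty$, and this bound tends to zero.

*Case 2: $\Delta^*=R_{2q}(\log c)>R_q(\log m)$.* By Lemma 3, $c>m^{1/4}\to\infty$. Take $r=2q$ and put

$$
u=\sum_{j\le q}x_j,\qquad u'=\Delta-u,\qquad J=\lfloor(c-1)/2\rfloor .
$$

For $l=1,\dots,J$, use an independent copy of the experiment to build two strata, one from the first $q$ samples and one from the last $q$. Give them the parameters

$$
3l\Delta+(1+\zeta_l)u/2\qquad\text{and}\qquad3l\Delta-(1+\zeta_l)u'/2 .
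$$

Give all other strata a fixed distribution with parameter zero.

The two parameters of pair $l$ coincide if $\zeta_l=-1$ and differ by $\Delta$ if $\zeta_l=1$. All other gaps are at least $2\Delta$, and there are at most $2J+1\le c$ clusters. The partition again determines all the signs. The average success probability is therefore at most $(1-\pi)^J$. This tends to zero because $c\pi\to\infty$ by Lemma 4. □

### B.4 Proofs of Theorem 3 and Proposition 1

We use the following standard facts; see Owen (2001). On the open range of a nonconstant sample, $\ell_i^\circ$ is strictly convex and has derivative $-\eta_i$. It tends to infinity at both ends of the range.

*Proof of Theorem 3(i).* Work on $\mathcal E\cap\mathcal H$. By (12), the clusters can be treated separately. The open ranges of the samples in $C_s$ all contain $\theta_{(s)}$. Hence $\sum_{i\in C_s}\ell_i^\circ$ has a unique minimizer $t_s$, and $\sum_{i\in C_s}\eta_i(t_s)=0$.

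Suppose that $t_s\ge\theta_{(s)}$. Since $\eta_i$ is decreasing, $\eta_i(t_s)\le\lambda$. For any vector $(\theta_i)_{i\in C_s}$ with smallest coordinate $\theta_-$,

$$
\sum_i\{\ell_i^\circ(\theta_i)-\ell_i^\circ(t_s)\}
\ge-\sum_i\eta_i(t_s)(\theta_i-t_s)
=-\sum_i\eta_i(t_s)(\theta_i-\theta_-)
\ge-\lambda\sum_{i<j}|\theta_i-\theta_j| .
$$

The first inequality is strict unless all $\theta_i=t_s$. If $t_s<\theta_{(s)}$, use $\eta_i(t_s)\ge-\lambda$ and the largest coordinate instead. The unique minimizer therefore equals $t_s$ on $C_s$.

It remains to exclude ties between clusters. The value $t_s$ is defined whenever the open ranges in $C_s$ intersect. Adding a constant to all observations in $C_s$ adds that constant to $t_s$. For fixed $a$, the set $\{t_s=a\}$ thus meets every line of direction $(1,\dots,1)$ at most once, so it is Lebesgue null. By absolute continuity and independence, $P(t_s=t_{s'})=0$ for $s\ne s'$.

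*Proof of Theorem 3(ii).* Fix a cluster, and translate so that $\theta_{(s)}=0$. We may assume $n>8/x^3$. Suppose that $\mathcal H$ holds and $t_s\ge x$. Then $x$ lies in all the open ranges of the cluster, and $\sum_{i\in C_s}\eta_i(x)\ge0$.

Write $\eta_i=\eta_i(x)$, $y_{ik}=x_{ik}-x$ and $p_{ik}=(n+\eta_iy_{ik})^{-1}$. Let $\bar x_i$ be the sample mean. From $\sum_kp_{ik}y_{ik}=0$ we obtain

$$
\bar x_i-x=\frac{\eta_i}{n}\sum_kp_{ik}y_{ik}^2.\tag{14}
$$

Thus $\eta_i\le0$ if $\bar x_i\le x$. In all cases $\eta_i<n/x$, because some $y_{ik}<-x$ and $p_{ik}>0$.

Let $A_i$ be the event that $\bar x_i\le x/2$ and $\sum_ky_{ik}^2\le n^{4/3}$. On $A_i$, we have $\eta_i\le-n^{1/3}/2$. Otherwise $p_{ik}\le2/n$ for all $k$, and (14) would give $x/2\le n^{-1/3}$. Consequently,

$$
\eta_i+\tfrac12n^{1/3}\le T_i:=\tfrac12n^{1/3}\mathbf 1_{A_i^c}+\frac nx\mathbf 1\{\bar x_i>x\}.
$$

The inequalities of Chebyshev and Markov give

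$$
ET_i\le\tfrac12n^{1/3}\Big(\frac4{nx^2}+\frac{1+x^2}{n^{1/3}}\Big)+x^{-3}=O(1).
$$

The event under consideration forces $m_s^{-1}\sum_{i\in C_s}T_i\ge n^{1/3}/2$, so it has probability $O(n^{-1/3})$. The case $t_s\le-x$ is symmetric. A union bound over the clusters finishes the proof. □

*Proof of Proposition 1.* With probability tending to one, each of the first two samples contains both signs. For $i=1,2$, the function $\ell_i^\circ$ is then a binomial log likelihood ratio on $(-1,1)$, with derivative

$$
d_i(t)=n(t-\bar x_i)/(1-t^2).
$$

All other fitted values are at least $\Delta-1>1$. If $\hat\theta_1=\hat\theta_2=t$, optimality in each of these two coordinates gives $\lambda(m-3)\le d_i(t)\le\lambda(m-1)$. Hence

$$
|d_1(t)-d_2(t)|\le2d_1(t)/(m-3),
$$

which implies $|\bar x_1-\bar x_2|\le4/(m-3)$. This last event does not involve $\lambda$. Its probability tends to zero by the central limit theorem. □

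### B.5 Technical lemmas

The inequality in the first lemma is a sample counterpart of the Hellinger bound of Nishiyama (2020).

**Lemma 1** *Each $\ell_i$ is nonnegative, is Lipschitz with constant $2\bar n$, and tends to infinity as $|t|\to\infty$. For all $t$ and $t'$,*

$$
\ell_i(t)+\ell_i(t')\ge g_q(t-t').
$$

*Proof* First consider one sample of size $N\in[n,\bar n]$. In (7), the choice $S=e_1e_1^T$ gives $\ell\ge0$. The choice $S=e_2e_2^T$ shows that $\ell(t)\to\infty$ as $|t|\to\infty$.

We have $v_k(t+h)=Av_k(t)$ with $A=I_2-he_2e_1^T$. Also,

$$
0<\operatorname{tr}(A^TSA)\le(1+|h|)^2\le e^{2|h|}.
$$

Normalizing $A^TSA$ to have trace one gives $\ell(t+h)\le\ell(t)+2N|h|$.

Write $t'=t+2d$. At $t$ and $t'$, respectively, use

$$
S_\pm=\frac12e_1e_1^T+\frac{(1,\pm d)^T(1,\pm d)}{2(1+d^2)} .
$$

For an observation $x$, the two quadratic forms equal $(1+a^2)/2$ and $(1+b^2)/2$, where

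$$
a=\frac{1+d(x-t)}{\sqrt{1+d^2}},\qquad b=\frac{1-d(x-t')}{\sqrt{1+d^2}},\qquad a+b=2\sqrt{1+d^2}.
$$

Their product is at least $(a+b)^2/4=1+d^2$. Hence $\ell(t)+\ell(t')\ge N\log(1+d^2)\ge g_1(t-t')$.

For $q=2$, nonnegativity and the Lipschitz bound pass to the minimum over $u$. So does divergence, since $\max\{|u|,|u+t|\}\ge|t|/2$. If $u$ and $u'$ attain the minima at $t$ and $t'$, then

$$
\ell_i(t)+\ell_i(t')\ge g_1(u'-u)+g_1(u+t-u'-t')\ge g_2(t-t').\qquad\square
$$

The next proof integrates over the dual variable, as in Agrawal et al. (2021), and shrinks a set towards the maximizer, as in Blum and Kalai (1999). The set is chosen so that the bound does not depend on the sample size.

**Lemma 2** *For an independent and identically distributed sample of any size $N$, with mean $\mu$ and variance at most one,*

$$
Ee^{(1-\delta)\ell(\mu)}\le(5/\delta)^4,\qquad0<\delta<1.
$$

*Proof* Let $Y_k$ be the centered observations. On the disc $\mathcal D=\{a\in\mathbb R^2:a_1^2\le a_2(1-a_2)\}$, define

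$$
f_a(y)=1+2a_1y+a_2(y^2-1),\qquad G(a)=\sum_k\log f_a(Y_k).
$$

By (7), $\ell:=\ell(\mu)=\max_{\mathcal D}G$. The function $G$ is concave, $f_a\ge0$, and $Ef_a(Y_1)\le1$.

Put $h(a)=N\{1-E\sqrt{f_a(Y_1)}\}$. This function is convex, with $h(0)=0$ and $0\le h\le N$. The set $\mathcal B=\{a\in\mathcal D:h(a)\le1\}$ contains $\mathcal D/N$, so its area $|\mathcal B|$ is positive. By convexity, $\{h\le y\}\subset y\mathcal B$ for $y\ge1$. The area of $\{h\le y\}$ is therefore at most $(1+y^2)|\mathcal B|$ for all $y\ge0$.

Let $\rho=\delta/5$, and define

$$
W=\frac1{|\mathcal B|}\int_{\mathcal D}e^{(1-\rho)G(a)}\,da,\qquad
V=-\frac1{|\mathcal B|}\int_{\mathcal B}G(a/2)\,da .
$$

Hölder's inequality gives $Ef_a^{1-\rho}\le(E\sqrt{f_a})^{2\rho}(Ef_a)^{1-2\rho}$. Thus $Ee^{(1-\rho)G(a)}\le e^{-2\rho h(a)}$, and

$$
EW\le\int_0^\infty2\rho e^{-2\rho y}(1+y^2)\,dy=1+\frac1{2\rho^2}\le\rho^{-2}.
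$$

For $u\ge0$,

$$
\frac2{1+u^2}=2-u+\frac{u(1-u)^2}{1+u^2}\le1+2(1-u)+\frac{u^2-1}2 .
$$

Take $u=\sqrt{f_a}$ and use $f_{a/2}=(1+f_a)/2$. This gives $E(1/f_{a/2})\le1+2h(a)/N$. Hence $Ee^{-G(a/2)}\le e^2$ for $a\in\mathcal B$, and Jensen's inequality yields $Ee^V\le e^2$.

Let $\hat a$ maximize $G$. The map $a\mapsto(1-2\rho)\hat a+2\rho(a/2)$ sends $\mathcal B$ into $\mathcal D$ and has Jacobian $\rho^2$. Put $\omega=2\rho(1-\rho)$. Concavity of $G$ and Jensen's inequality give

$$
W\ge\rho^2\exp\{(1-\rho)(1-2\rho)\ell-\omega V\}.
$$

Since $(1-\rho)(1-2\rho)/(1+\omega)\ge1-5\rho$ and $\ell\ge0$, Hölder's inequality implies

$$
Ee^{(1-\delta)\ell}\le(\rho^{-2}EW)^{1/(1+\omega)}(Ee^V)^{\omega/(1+\omega)}\le\max\{\rho^{-4},e^2\}=\rho^{-4}.\qquad\square
$$

**Lemma 3** *For $x>0$ and real $k\ge1$,*

$$
g_r(x)+\min\{n,g_r(x)\}\log k\le g_r(kx)\le k^2g_r(x).\tag{15}
$$

*In particular, $g_r$ is a continuous increasing bijection of $[0,\infty)$. For $0<y\le y'$,*

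$$
\sqrt{\frac{y'}y}\le\frac{R_r(y')}{R_r(y)}\le\exp\Big\{\frac{2(y'-y)}{\min\{n,2y\}}\Big\},\qquad R_{2r}(y/4)\le R_r(y).
$$

*Proof* The upper bound in (15) follows from $\log(1+k^2a^2)\le k^2\log(1+a^2)$.

The expression $\prod_j(1+a_j^2)-1$ is a polynomial in the $a_j^2$ with nonnegative coefficients and no constant term. Multiplying all $a_j$ by $k$ therefore multiplies it by at least $k^2$. Consequently,

$$
e^{g_r(kx)/n}-1\ge k^2(e^{g_r(x)/n}-1).
$$

With $p=1-e^{-g_r(x)/n}$, this gives

$$
g_r(kx)-g_r(x)\ge n\log(1-p+pk^2)\ge2np\log k .
$$

Since $2np\ge\min\{n,g_r(x)\}$, (15) is proved. The bijection property follows because $g_r(0)=0$ and $0<g_r(x)\le g_1(x)$ for $x>0$.

For the bounds on the ratio, apply (15) with $x=R_r(y)$ and $kx=R_r(y')$.

Finally, if $2r$ numbers sum to $x$, then either the first $r$ or the last $r$ of them sum to at least $x/2$. Hence $g_{2r}(x)\ge g_r(x/2)\ge g_r(x)/4$, which gives the last assertion. □

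The two-point distributions in the last lemma are the extremal pairs of Nishiyama (2020).

**Lemma 4** *Fix $r$. Let $x>0$, and let $x_1,\dots,x_r\ge0$ attain $g=g_r(x)$ in (4). There are distributions $P_j^\pm$ with means $\pm x_j/2$ and variance one that have the following property. Under equal prior probabilities, the Bayes error $\pi$ for testing $\bigotimes_j(P_j^+)^{\otimes n}$ against $\bigotimes_j(P_j^-)^{\otimes n}$ satisfies*

$$
\log(2\pi)\ge-\frac g2-\min\Big\{\sqrt g+\frac g{2\sqrt n},\ \frac g{2n}+r\log(2n+2)\Big\}.\tag{16}
$$

*If $M\to\infty$, $\log M=o(n^2)$ and $x=(1-\varepsilon)R_r(\log M)$ with fixed $0<\varepsilon<1$, then $M\pi\to\infty$.*

*Proof* Define $a_j\ge0$ by $\sinh a_j=x_j/2$. For $\xi\in\{-1,1\}$, let $P_j^\pm$ put the mass $e^{\pm a_j\xi}/(2\cosh a_j)$ at $\xi\cosh a_j$. The mean is $\pm\sinh a_j$, and the variance is one.

Put $u_j=\log\cosh a_j$, so that $n\sum_ju_j=g/2$. Let $\xi_{jk}$, for $j\le r$ and $k\le n$, be independent uniform signs, and put $T=\sum_{j,k}a_j\xi_{jk}$. Relative to the distribution of these signs, the two hypotheses have densities $e^{\pm T-g/2}$. Hence

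$$
2\pi=e^{-g/2}Ee^{-|T|}.
$$

The identity $a_j=u_j+\log(1+\sqrt{1-e^{-2u_j}})$ shows that $a_j\le u_j+\min\{\sqrt{2u_j},\log2\}$. Therefore

$$
E|T|\le\Big(n\sum_ja_j^2\Big)^{1/2}\le\frac g{2\sqrt n}+\sqrt g ,
$$

and Jensen's inequality gives the first bound in (16).

Each sum $\sum_k\xi_{jk}$ takes $n+1$ values and has a mode in $[-1,1]$. With probability at least $(n+1)^{-r}$, we thus have $|T|\le\sum_ja_j\le g/(2n)+r\log2$. This gives the second bound.

For the last assertion, apply (15) with $k=1/(1-\varepsilon)$ to obtain

$$
2(1-\varepsilon)^2\log M\le g\le2\log M-\varepsilon\min\{n,g\}.
$$

So $g\to\infty$, $g=o(n^2)$ and $n\to\infty$. The minimum in (16) is $o(\min\{n,g\})$, by its first entry when $g\le n$ and by its second entry when $g>n$. It follows that

$$
\log(2M\pi)\ge(\varepsilon/2-o(1))\min\{n,g\}\to\infty.\qquad\square
$$
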